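# INVERSE ECCENTRIC VERTEX PROBLEM BEYOND TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse eccentric vertex problem asks for a cheapest change of the edge lengths of a network, within given bounds, after which a vertex $t$ is furthest from a vertex $s$. Under the weighted $l_1$ norm it is known to be strongly polynomial on trees. We extend this theorem to networks of any fixed thread depth, a parameter that vanishes exactly on trees. The extension is sharp for every class that is closed under topological minors and omits some fan: on such a class, either the thread depth is bounded or the problem is NP-hard. If only the individual blocks have bounded thread depth, as in cactus networks, we give a fully polynomial-time approximation scheme. Under the weighted $l_\infty$ norm, we solve the problem in strongly polynomial time on all networks. Under the weighted sum-type Hamming distance, the problem is strongly polynomial on a subgraph-closed class that omits some path, and NP-hard on every other subgraph-closed class.

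**Key words:** *inverse optimization, eccentricity, strongly polynomial algorithm, topological minor*

**Mathematics Subject Classification:** *90C27, 05C85, 90C60*

## 1 Introduction

Let $G=(V,E)$ be a connected simple undirected graph with $n$ vertices, $m$ edges and two distinguished vertices $s$ and $t$. Each edge $e$ has a length $c_e$, modification bounds $l_e,u_e$ and a weight $w_e$. These are nonnegative integers; rational data can be scaled. Put $\underline c_e=\max\{0,c_e-l_e\}$ and $\overline c_e=c_e+u_e$, and write $d_{\hat c}$ for the distance under lengths $\hat c$. The inverse eccentric vertex problem is

$$
\begin{array}{lll}
\min & f(c,\hat c)\\
\text{s.t.} & d_{\hat c}(s,v)\le d_{\hat c}(s,t) & \forall v\in V,\\
& \underline c_e\le \hat c_e\le \overline c_e & \forall e\in E.
\end{array}\tag{1.1}
$$

Nguyen and Chassein [12] introduced the problem under the unweighted $l_1$ norm. They solved it on trees and cycles and proved it NP-hard on cactus networks. Tayyebi and Aman [15] studied three objectives:

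(I) the weighted $l_1$ norm, $f=\sum_e w_e|\hat c_e-c_e|$;

(II) the weighted $l_\infty$ norm, $f=\max_e w_e|\hat c_e-c_e|$;

(III) the weighted sum-type Hamming distance, $f=\sum_{e:\,\hat c_e\ne c_e}w_e$.

Their main theorem solves case (I) on trees in strongly polynomial time. They also solved case (II) on trees and proved case (III) NP-hard on paths.

To state our extension, call a block of $G$ *cyclic* if it is not a bridge. The *threads* of a cyclic block $B$ are the maximal paths whose inner vertices have degree two in $B$. A block that is a cycle counts as one thread. The *thread depth* $\kappa(G)$ is the largest number of threads that share an edge with one simple path.

Trees have $\kappa=0$ and cycles have $\kappa=1$. The thread depth is bounded when $m-n$ is bounded, and also when $G$ has no long path. It remains bounded if we then subdivide the edges arbitrarily and attach any number of trees and cycles at the resulting vertices.

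Our main result, Theorem 3.9, solves case (I) in strongly polynomial time when $\kappa(G)\le k$, for every fixed $k$. The theorem of [15] is the case $k=0$. The gain is in the class of networks: we do not improve the running time on trees, and the degree of the polynomial grows with $k$.

Theorem 3.12 shows that, unless P = NP, bounded thread depth is the exact boundary among the classes that are closed under topological minors and omit some fan. The fan condition holds, for example, for classes of bounded degree and for classes of cacti. Theorem 3.14 gives an approximation scheme that covers all cacti. We also solve case (II) on all networks and classify case (III) on all subgraph-closed classes.

Section 2 discusses earlier work. Sections 3, 4 and 5 treat the three objectives in turn, and Section 6 lists open questions.

## 2 Literature review

Inverse shortest path problems go back to Burton and Toint [3], and Heuberger [6] surveys inverse combinatorial optimization. For problem (1.1), the only polynomial cases that we know from the literature are the trees and cycles of [12, 15]. On a tree, case (I) is a linear program, which [15] turns into a minimum cost flow problem. Fast flow algorithms for special networks [2, 7] bear on the running time of that approach. They do not extend it to networks with cycles, where the problem is not convex.

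Zhang, Yang and Cai [17] considered shortening edges so that all vertices come within a given distance of a source. They found a strongly polynomial algorithm under the $l_\infty$ norm and proved hardness of approximation under the $l_1$ norm. In their problem a shorter edge never hurts. In (1.1), it is not known in advance whether an edge should be lengthened or shortened.

Several of our tools are borrowed. Kolmogorov, Pock and Rolinek [9] bounded the number of breakpoints in dynamic programming on a tree with nonconvex vertex costs and total variation edge costs. Lemma 3.4 is a version for other convex edge costs, proved by the monotone minimizer argument familiar from Topkis [16]. Lemma 3.7 uses the standard recursion for graphs of bounded tree-depth [11]. Lemma 3.11 is a Ramsey-type argument in the style of [13], and Section 4 uses Megiddo's parametric search [10].

## 3 Inverse eccentric vertex problem under the weighted $l_1$ norm

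Throughout, spanning trees are directed away from their root, which is $s$ unless stated otherwise. Put $H=1+\sum_e\overline c_e$ and $x^+=\max\{x,0\}$.

**Lemma 3.1.** *A vector $\hat c$ within the bounds is feasible for (1.1) if and only if there are a spanning tree $S$ and a vector $\sigma\in[0,H]^V$ such that*

$$
\sigma_t=0,\qquad |\sigma_u-\sigma_v|\le\hat c_{uv}\ \ \forall uv\in E,\qquad \sigma_u-\sigma_v=\hat c_{uv}\ \ \forall (u,v)\in S. \tag{3.1}
$$

*Proof.* If $\hat c$ is feasible, take a shortest path tree and $\sigma_v=d_{\hat c}(s,t)-d_{\hat c}(s,v)$. Conversely, (3.1) gives $d_{\hat c}(s,v)=\sigma_s-\sigma_v\le\sigma_s=d_{\hat c}(s,t)$. □

We replace the constraints by penalties, so that all functions below are continuous. Let $M=1+2\sum_e w_e(\overline c_e-\underline c_e)$ and define

$$
\begin{aligned}
h^1_e(\tau)&=w_e|\tau-c_e|+M(\underline c_e-\tau)^++M(\tau-\overline c_e)^+,\\
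h^0_e(\tau)&=w_e(|\tau|-c_e)^++M(|\tau|-\overline c_e)^+,\\
Z(S,\sigma)&=M\sigma_t+\sum_{(u,v)\in S}h^1_{uv}(\sigma_u-\sigma_v)+\sum_{uv\notin S}h^0_{uv}(\sigma_u-\sigma_v).
\end{aligned}
$$

The functions $h_e^0$ and $h_e^1$ are convex, with at most four breakpoints. The *penalty* is the sum of the terms of $Z$ that contain $M$.

**Lemma 3.2.** *Let $(S,\sigma)$ minimize $Z$ over all spanning trees and all $\sigma\in[0,H]^V$. Problem (1.1) is feasible if and only if $Z(S,\sigma)<M$. In that case an optimal solution is*

$$
\hat c_{uv}=\sigma_u-\sigma_v\ \text{ for }(u,v)\in S,\qquad \hat c_{uv}=\max\{c_{uv},|\sigma_u-\sigma_v|\}\ \text{ for }uv\notin S, \tag{3.2}
$$

*and some optimal solution is integral.*

*Proof.* By Lemma 3.1, a feasible $\hat c$ gives a pair with $Z\le f(c,\hat c)<M$. A pair with zero penalty gives, through (3.2), a feasible vector of cost $Z$.

Suppose that $Z(S,\sigma)<M$. Let $\sigma^\theta_v=\lfloor\sigma_v+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. This rounds every coordinate, and every difference of two coordinates, to an adjacent integer without changing its mean. All terms of $Z$ are affine between consecutive integers, so both $Z$ and the penalty are preserved in expectation. Hence $(S,\sigma^\theta)$ is almost surely a minimizer. Its penalty is a multiple of $M$ smaller than $M$, and is therefore zero. Thus $\sigma$ has zero penalty too, and $\sigma^\theta$ gives an integral optimum. □

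**Example 3.3.** In a triangle $aa'b$, let $aa'$ have fixed length $0$. Let $ab$ have length $4$ and weight $2$, and let $a'b$ have length $6$ and weight $1$. Both may be shortened to $0$. Bringing $b$ within distance $x$ of $a$ costs $\min\{2(4-x)^+,(6-x)^+\}$. This function is not convex, since its slope drops at $x=2$.

A breakpoint at which the slope drops is called *concave*. The next lemmas control the number of such breakpoints. They use the following inequality, valid for convex $h$:

$$
h(x-y)+h(x'-y')\le h(x-y')+h(x'-y)\qquad (x\le x',\ y\le y'). \tag{3.3}
$$

An *edge cost* means a convex piecewise linear function of $\sigma_u-\sigma_v$, finite on $\mathbb R$, with at most four breakpoints.

**Lemma 3.4.** *Let $T$ be a rooted tree with edge costs. Let each vertex $v$ have a continuous piecewise linear cost $f_v(\sigma_v)$ on a compact interval, possibly a point. The minimum total cost, as a function of the value at the root, can be computed in strongly polynomial time.*

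*Proof.* Let $F_v$ be this function for the subtree of $v$. It is the sum of $f_v$ and, for each child $u$, a function

$$
\Gamma(x)=\min_y\{F_u(y)+h(x-y)\}.
$$

Suppose that $F_u$ has $b$ breakpoints, of which $p$ are concave. The concave ones cut its domain into closed intervals $I_0,\dots,I_p$, from left to right, and $F_u$ is convex on each. Define $\Gamma_i$ by restricting $y$ to $I_i$. This is an infimal convolution of convex functions. It is therefore convex, and its slopes are found by merging those of $F_u|_{I_i}$ and $h$. So it has at most five more breakpoints than $F_u|_{I_i}$.

Let $i<j$ and $x<x'$. Apply (3.3) to a minimizer $y$ for $\Gamma_i(x')$ and a minimizer $y'$ for $\Gamma_j(x)$. We obtain

$$
\Gamma_i(x)+\Gamma_j(x')\le\Gamma_i(x')+\Gamma_j(x).
$$

Thus $\Gamma_i-\Gamma_j$ is nondecreasing, and so is the least index that attains $\Gamma(x)=\min_i\Gamma_i(x)$. It follows that $\Gamma$ has at most $p$ concave breakpoints, and at most $b+5(p+1)$ breakpoints in all.

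Both counts are subadditive under sums. If the functions $f_v$ have $N$ breakpoints in total, then every $F_v$ has at most $N$ concave breakpoints, and at most $N+5|T|(N+1)$ in all. This bounds the number of operations.

Finally, fixing one linear piece of every cost leaves a linear program with parameter $x$. Each piece of $F_v$ comes from such a program, so its coefficients have polynomial encoding length. □

We next need functions of several variables. A *list* in $d$ variables is a finite set of convex functions, each given as a maximum of affine functions. It represents the minimum of its members on $[0,H]^d$, and the empty list represents $+\infty$.

A continuous piecewise linear function of one variable is easily made into a list. Cut it at its concave breakpoints, and extend each part to the left and right with sufficiently steep slopes.

**Lemma 3.5.** *For fixed $d$, each of the following can be computed as a list in strongly polynomial time:*

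*(a) the minimum of any number of lists in $d$ variables;*

*(b) the sum of any number of such lists;*

*(c) the minimum of such a list over one variable in $[0,H]$.*

*Proof.* For (a), take the union. For (c), apply Fourier–Motzkin elimination to the epigraph of each member.

For (b), consider the facet hyperplanes of the cube and all hyperplanes on which two affine functions of the input agree. Take the centroids of all sets of at most $d+1$ vertices of this arrangement in the cube. There are polynomially many such *test points*, and every relatively open face in the cube contains one. On each face, all members are affine and their order is constant.

For each test point, choose a minimizing member from every list and add the chosen members. The minimum of these sums is the required function. Each sum is convex, and it is the maximum of the affine functions obtained by adding active affine pieces at the test points. □

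The following lemma is the main step. It allows a thread of any length to carry nonconvex costs at all of its vertices.

**Lemma 3.6.** *Let $v_0,\dots,v_q$ be a path with edge costs, whose inner vertices have continuous piecewise linear costs $f_i$ on $[0,H]$. Let $g(x,z)$ be the minimum total cost subject to $\sigma_0=x$ and $\sigma_q=z$. A list for $g$ can be computed in strongly polynomial time.*

*Proof.* Cut $[0,H]$ at the concave breakpoints of $f_i$, and number the resulting closed intervals $0,1,\dots$ from left to right. A *pattern* $\pi=(\pi_1,\dots,\pi_{q-1})$ chooses one interval for every inner vertex. Restricting each $\sigma_i$ to its interval gives a convex function $g_\pi$ on $[0,H]^2$, and $g=\min_\pi g_\pi$.

*Part 1: computing one $g_\pi$.* Call a value *critical* for $v_i$ if it is an end of the interval allowed for $\sigma_i$, or a breakpoint of $f_i$ in that interval. For $v_0$ and $v_q$ the critical values are $0$ and $H$.

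Let $(x,z,g_\pi(x,z))$ be a vertex of the epigraph, attained by $\sigma$. Some $\sigma_i$ is critical. Otherwise, shifting all coordinates by $\pm\varepsilon$ would change the cost linearly, and the vertex would be the midpoint of two points of the epigraph.

Fix $\sigma_i$ at this critical value. The minimum cost then splits as $A(x)+B(z)$, and Lemma 3.4 computes $A$ and $B$. If $i$ is $0$ or $q$, one of them has a one-point domain. We have $A+B\ge g_\pi$, with equality at our vertex. By the same midpoint argument, $x$ is a breakpoint or a domain end of $A$, and $z$ is one of $B$.

Enumerate all $i$, all critical values, and all such $x$ and $z$. This gives polynomially many points $(x,z,A(x)+B(z))$ of the epigraph, including all of its vertices. Their lower convex hull is $g_\pi$.

*Part 2: few patterns are needed.* Call $\pi$ *canonical* if, for some $(x,z)$, it is the lexicographically least pattern with $g_\pi(x,z)=g(x,z)$. We claim that no two canonical patterns $\pi,\pi'$ satisfy

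$$
\pi_i<\pi'_i,\qquad \pi_j>\pi'_j,\qquad \pi_\ell<\pi'_\ell\qquad\text{with } i<j<\ell. \tag{3.4}
$$

Suppose that they do. Let $\sigma$ and $\sigma'$ be optimal vectors with these patterns, each for end values at which its pattern is the least optimal one. Then $\sigma_i\le\sigma'_i$ and $\sigma_\ell\le\sigma'_\ell$.

Strictly between positions $i$ and $\ell$, replace $\sigma$ by the coordinatewise minimum of the two vectors, and $\sigma'$ by the maximum. The vertex costs keep their sum, and by (3.3) the sum of the edge costs does not grow. The end values are unchanged, so both vectors remain optimal. The new $\sigma$ fits a pattern that is nowhere larger than $\pi$ and is smaller at $j$. This contradiction proves the claim.

Let $N$ be the total number of concave breakpoints. Encode $\pi$ by the set $\{(i,a):1\le a\le\pi_i\}$, a subset of a ground set of size $N$. The canonical patterns shatter no three elements. Indeed, two elements with the same $i$ cannot be shattered. For three elements at positions $i<j<\ell$, the traces "middle only" and "outer two only" would give (3.4).

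The Sauer–Shelah lemma [14] states that a family on $N$ elements that shatters no triple has at most $1+N+\binom N2$ members. This bounds the number of canonical patterns.

*Part 3: finding them.* Suppose that $(\pi_1,\dots,\pi_j)$ is canonical for the path $v_0,\dots,v_{j+1}$, with optimal vector $\sigma$. Then $(\pi_1,\dots,\pi_{j-1})$ is canonical for $v_0,\dots,v_j$ at $(\sigma_0,\sigma_j)$. Otherwise it could be replaced by a cheaper or lexicographically smaller prefix.

We can therefore proceed along the path. Extend every canonical pattern in all possible ways, and compute the functions of these candidates from the input by Part 1. Keep the candidates that are the lexicographically least minimizer at some test point. These are exactly the canonical patterns of the longer path. By Part 2, every step is polynomial. □

**Lemma 3.7.** *Let $K$ be a connected loopless multigraph with root $r$, in which no simple path has more than $d$ edges. Let each vertex $v$ have a cost given as a list in $\sigma_v$. Let each edge $ab$ have three lists in $(\sigma_a,\sigma_b)$, giving its cost when it is the tree arc $(a,b)$, the tree arc $(b,a)$, or outside the tree. For fixed $d$, the minimum total cost over all spanning trees and all $\sigma$, as a function of $\sigma_r$, can be computed in strongly polynomial time.*

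*Proof.* Label each $v\ne r$ by an incident edge $e_v$ and a rank in $\{1,\dots,|V(K)|\}$, and give $r$ rank $0$. Require the other end of $e_v$ to have smaller rank than $v$. The sets $\{e_v\}$ obtained in this way are exactly the spanning trees. The cost of an edge now depends only on the labels and values at its ends. We take it to be $+\infty$ if the rank condition fails on that edge.

A depth-first search tree of $K$ from $r$ has depth at most $d$, and every edge of $K$ joins a vertex to one of its ancestors. Define $\Phi_v$ as the minimum, over the label of $v$ and over $\sigma_v$, of the sum of

- the cost of $v$;
- the costs of the edges from $v$ to its ancestors;
- the functions $\Phi_u$ of its children $u$.

At the root, omit the minimization.

For each of the polynomially many labelings of the ancestors of $v$, the function $\Phi_v$ has at most $d$ variables. Lemma 3.5 computes it from the lists of the children. There are at most $d+1$ levels, so the computation is strongly polynomial. □

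The *root* of a block of $G$ is its vertex through which all paths from $s$ enter it. A vertex $u$ is *below* $v$ if every path from $s$ to $u$ contains $v$; this includes $u=v$. An edge is below $v$ if both its ends are.

The *nodes* of a cyclic block $B$ are its root and its vertices of degree at least three in $B$. If $B$ is a cycle, choose one further vertex as a node. The nodes cut $B$ into paths, called *links*. The nodes and links form a loopless multigraph, the *skeleton* of $B$.

**Algorithm 3.8.**

*Input:* An instance of (1.1) under the weighted $l_1$ norm.

*Step 1:* Find the blocks and their skeletons. Working towards $s$, compute a function $F_v$ for every vertex by Step 2, and a function $\Gamma_B$ for every cyclic block by Step 3.

*Step 2:* Let $T_v$ be the tree formed by the bridges below $v$ that can be reached from $v$ along such bridges. Give its edges the costs $h^1_e$. Give each of its vertices $u$ the sum of $\Gamma_B$ over the cyclic blocks rooted at $u$, plus $M\sigma_u$ if $u=t$. Compute $F_v$ by Lemma 3.4.

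*Step 3:* Give every vertex $v$ of $B$ other than the root the cost $F_v$, and give the root cost zero. For each link, with ends $a$ and $b$, apply Lemma 3.6 in each of these cases:

- all its edges are tree arcs, directed from $a$ to $b$;
- all its edges are tree arcs, directed from $b$ to $a$;
- one specified edge is outside the tree, and the others are tree arcs directed towards it.

Use $h_e^1$ on tree arcs and $h_e^0$ on the omitted edge. In the third case, take the minimum over the omitted edge. Compute $\Gamma_B$ by applying Lemma 3.7 to the skeleton.

*Step 4:* Minimize $F_s$. If the minimum is at least $M$, report infeasibility. Otherwise recover a minimizing pair $(S,\sigma)$ by backtracking.

*Output:* The vector (3.2).

**Theorem 3.9.** *For every fixed $k$, Algorithm 3.8 solves problem (1.1) under the weighted $l_1$ norm in strongly polynomial time on networks with $\kappa(G)\le k$.*

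*Proof.* A spanning tree of $G$ is an independent choice of a spanning tree in every block, directed away from the root of that block. In a cyclic block, it omits at most one edge of each link. The links that it contains entirely form a spanning tree of the skeleton, and every such choice gives a spanning tree of the block. The directions of the edges are those listed in Step 3.

By induction, $F_v(x)$ is therefore the minimum of the terms of $Z$ that belong to vertices and edges below $v$, subject to $\sigma_v=x$. Correctness follows from Lemma 3.2.

The nodes split at most one thread of a block, into two links. So a simple path in a skeleton has at most $k+1$ links, and Lemma 3.7 applies with $d=k+1$.

A simple path from $s$ uses edges of at most $k$ cyclic blocks. We can thus organize the work in $k$ rounds, followed by a last application of Step 2. Each round treats the cyclic blocks all of whose lower cyclic blocks are finished. By Lemmas 3.4–3.7, a round is strongly polynomial in the instance and the output of the earlier rounds. A fixed number of such rounds is strongly polynomial. □

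We now show where the theorem stops. The *necklace* $N_r$ consists of disjoint triangles $a_ia_i'b_i$ for $1\le i\le r$, the edges $b_ia_{i+1}$ for $i<r$, and a pendant edge at $a_1$. The *$r$-fan* is a path on $r$ vertices together with a vertex adjacent to all of them.

Hardness on cacti is due to [12]. We need it on necklaces in particular.

**Theorem 3.10.** *Problem (1.1) under the weighted $l_1$ norm is NP-hard on necklaces.*

*Proof.* We reduce from the following problem.

*Instance:* Pairs $A_1,\dots,A_r$ of positive integers and a positive integer $Q$.

*Question:* Can one number be chosen from each pair so that the sum is $Q$?

This contains the NP-complete Partition problem [8]: take $A_i=\{1,1+2p_i\}$ and $Q=r+\sum_i p_i$.

Let $R$ be the largest number in the pairs. We may assume that $Q\le rR$. Put $L=rR(Q+1)+1$. In $N_r$, let $s=a_1$ and let $t$ be the pendant vertex. The edge $st$ has fixed length $rR-Q$, and the edges $a_ia_i'$ and $b_ia_{i+1}$ have fixed length $0$. The edges $a_ib_i$ and $a_i'b_i$ stand for the two numbers of $A_i$. The edge for the number $p$ has length $L$ and weight $p$, and it may be shortened to $R-p$.

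A vector within the bounds is feasible exactly when

$$
\sum_i\min\{\hat c_{a_ib_i},\hat c_{a_i'b_i}\}\le rR-Q .
$$

Given a choice with sum $Q$, shorten the chosen edges fully. This is feasible and costs at most $LQ$.

Conversely, take a feasible vector of cost at most $LQ$, and choose the shorter of the two edges for each $i$. Let $Q'$ be the sum of the corresponding numbers. Feasibility gives $Q'\ge Q$. Each chosen edge has length at most $rR$, so the cost is at least $(L-rR)Q'$. Since $(L-rR)(Q+1)>LQ$, we get $Q'=Q$. □

The same construction works for $r$ sets of any size, with one route from $a_i$ to $b_i$ for each number, and then $\kappa\le 3r$. This encodes $r$-SUM, a standard W[1]-hard problem (see [1]). So the degree of the polynomial in Theorem 3.9 cannot be made independent of $k$ unless FPT = W[1].

**Lemma 3.11.** *For every $r$ there is $k$ such that every connected graph with $\kappa(G)>k$ contains a subdivision of $N_r$ or of the $r$-fan.*

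*Proof.* Fix $r$. Below, "many" means a number that tends to infinity with $\kappa(G)$.

An *ear* of a path $P$ is a path that joins two distinct vertices of $P$ and has no edge or inner vertex in $P$. Its *span* is the subpath of $P$ between its ends. A path with $r+1$ disjoint ears whose spans are disjoint contains a subdivision of $N_r$.

We also obtain this configuration from two disjoint paths joined by many disjoint paths. By the Erdős–Szekeres monotone subsequence theorem [4], some $2r+2$ of the joining paths meet the two paths in the same or in opposite orders. Pairing consecutive ones gives the ears.

Let $P$ share edges with many threads. Suppose first that it uses edges of many cyclic blocks. Each of these blocks contains an ear of $P$, taken from a cycle through an edge of $P$. Using every second block gives disjoint ears with disjoint spans.

Otherwise $P$ meets many threads of one block $B$. Replace $P$ by its subpath in $B$. It has $N$ inner vertices of degree at least three in $B$, where $N$ is large. Since $B$ is 2-connected, we can choose an ear starting at each of them. There are two cases.

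*Case 1: some component of $B-V(P)$ has at least $\sqrt N$ neighbours on $P$.* Take a tree whose leaves are these neighbours and whose other vertices lie in the component. A vertex of degree at least $r$ in this tree gives a subdivided $r$-fan. If there is none, the tree has a path inside the component through many vertices of degree at least three. That path is joined to $P$ by many disjoint paths.

*Case 2: there is no such component.* Then many of the chosen ears have disjoint interiors and distinct pairs of ends. If $2r$ of them share an end, then $r$ of their other ends lie on one side of it, which gives a subdivided $r$-fan. Otherwise many of them are pairwise disjoint.

Their spans are intervals of $P$ with distinct ends. So either $r+1$ spans are disjoint, or many contain a common edge. In the latter case, deleting that edge splits $P$ into two paths joined by many disjoint paths. □

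A class of graphs is *closed under topological minors* if it contains every graph that has a subdivision inside one of its members. Every minor-closed class has this property.

**Theorem 3.12.** *Let $\mathcal C$ be closed under topological minors and omit some fan. If $\mathcal C$ omits some necklace, then its thread depth is bounded, and problem (1.1) under the weighted $l_1$ norm is strongly polynomial on $\mathcal C$. Otherwise the problem is NP-hard on $\mathcal C$.*

*Proof.* In the first case, for some $r$, no member of $\mathcal C$ contains a subdivision of $N_r$ or of the $r$-fan. Apply Lemma 3.11 and Theorem 3.9. The second case is Theorem 3.10. □

The assumption on fans cannot be dropped unless P = NP. The networks in the next theorem have no three disjoint cycles, so they contain no subdivision of $N_3$.

**Theorem 3.13.** *Problem (1.1) under the weighted $l_1$ norm is NP-hard even if $G-\{s,t\}$ is a tree.*

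*Proof.* Take a Partition instance $p_1,\dots,p_r$ with sum $P$. Put $A=P+1$, $D=(r+1)A$ and $L=2PD+1$. The network has a path $t=x_0,y_1,x_1,\dots,y_r,x_r$, the vertex $s$, and leaves $z_0,\dots,z_r$. Its edges are as follows.

| Edge | Length | Allowed range | Weight |
|---|---|---|---|
| $x_{i-1}y_i$ and $sx_r$ | $A$ | fixed | $0$ |
| $y_ix_i$ | $p_i$ | fixed | $0$ |
| $x_rt$ and $x_rz_0$ | $rA$ | fixed | $0$ |
| $x_it$ for $0<i<r$ | $0$ | $[0,D]$ | $2$ |
| $y_iz_i$ | $D$ | $[0,D]$ | $2$ |
| $sy_i$ | $L$ | $[0,L]$ | $2p_i/L$ |

The weights become integers after multiplication by $L$. Put $C=2rD-2rA-P$. We show that a partition exists if and only if the optimum is at most $C+2P$.

Take a feasible vector of cost at most $C+2P$, with $(S,\sigma)$ as in Lemma 3.1. The edges $x_rt$ and $x_rz_0$ force $\sigma_{x_r}=rA$, and hence $\sigma_s\le D$. Define the nonnegative numbers

$$
\alpha_i=A-\sigma_{y_i}+\sigma_{x_{i-1}},\qquad \beta_i=p_i-\sigma_{y_i}+\sigma_{x_i}.
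$$

Telescoping gives $\sum_i(\beta_i-\alpha_i)=P$. The edges $x_it$ and $y_iz_i$ cost at least

$$
2\sum_{0<i<r}\sigma_{x_i}+2\sum_i(D-\sigma_{y_i})=C+\sum_i(\alpha_i+\beta_i).
$$

The parent of $y_i$ in $S$ is not $x_{i-1}$, since that would give $\alpha_i=2A>2P$. If the parent is $x_i$, then $\beta_i=2p_i$. If it is $s$, then the edge $sy_i$ costs at least $2p_i(1-D/L)$.

Let $I$ be the set of indices of the last kind. The bound on the cost gives

$$
\sum_i\alpha_i+\sum_{i\in I}\beta_i\le 2PD/L<1 .
$$

Hence $|2\sum_{i\notin I}p_i-P|<1$, and $I$ is a partition.

Conversely, let $I$ be a partition. Define $\sigma$ along the path by $\sigma_t=0$ and $\alpha_i=0$, with $\beta_i=0$ for $i\in I$ and $\beta_i=2p_i$ otherwise. All these values lie in $[0,D]$, and $\sigma_{x_r}=rA$. Set $\sigma_s=D$ and $\sigma_{z_i}=0$.

Let $S$ contain $(s,x_r)$, all arcs $(y_i,x_{i-1})$ and all leaf edges. Add $(s,y_i)$ for $i\in I$ and $(x_i,y_i)$ for $i\notin I$. Then (3.2) is feasible and costs at most $C+2P$. □

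When the thread depth is large only because many blocks follow one another, the problem can still be approximated arbitrarily well.

**Theorem 3.14.** *For every fixed $k$, problem (1.1) under the weighted $l_1$ norm has a fully polynomial-time approximation scheme on networks in which each block has thread depth at most $k$. This includes all cactus networks.*

*Proof.* Let $x\in\{0,\dots,H\}$. Call an assignment of admissible integer lengths to the edges below $v$ *$x$-good* if the relevant one of these conditions holds:

(a) $t$ is not below $v$, and every vertex below $v$ is within distance $x$ of $v$;

(b) $t$ is below $v$, it is furthest from $v$ among the vertices below $v$, and $d(v,t)\ge x$.

Let $F_v^*(x)$ be the least cost of such an assignment, or $+\infty$ if there is none. By Lemma 3.2, the optimum is $F_s^*(0)$.

For $0<\varepsilon\le1$, put $\rho=1+\varepsilon/(2n)$. Call $0$, $M$ and the powers of $\rho$ in $[1,M)$ *levels*. We compute functions $\tilde F_v$ from the bottom up.

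Let $W$ be the union of the blocks rooted at $v$. Apply Step 3 of Algorithm 3.8 to each of them, using $\tilde F_u$ in place of $F_u$ and treating a bridge as a single link. Add the results, together with $Mx$ if $v=t$, to obtain $R_v(x)$.

For an integer $x$, minimize $R_v(x')$ over the integers $x'\in[0,x]$ in case (a), or $x'\in[x,H]$ in case (b). Cap the result at $M$ and round it up to a level. This defines $\tilde F_v(x)$. Between consecutive integers, interpolate linearly.

The function $\tilde F_v$ is monotone and has $O(n\log(2M)/\varepsilon)$ breakpoints. They are found by locating, for each level, the first or last integer at which $R_v$ is at most that level. This bound does not depend on the depth of $v$, so the total time is polynomial in the input length and $1/\varepsilon$.

Let $n_v$ be the number of vertices below $v$. We prove two statements by induction, for all integers $x\in[0,H]$.

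First, $\tilde F_v(x)\le\rho^{n_v}F^*_v(x)$. Take an optimal $x$-good assignment. Put $x'=x$ in case (a) and $x'=d(v,t)$ in case (b), and let $\sigma_u=x'-d(v,u)$ on $W$. With a shortest path tree, this has zero penalty. Below each $u\in W-v$ the assignment is $\sigma_u$-good. Thus $R_v(x')\le\rho^{n_v-1}F_v^*(x)$. At integer arguments, $R_v$ is attained by an integer $\sigma$, by the rounding argument of Lemma 3.2. Its positive values there are therefore at least $1$, and rounding to a level loses a factor of at most $\rho$.

Second, if $\tilde F_v(x)<M$, we can find an $x$-good assignment of cost at most $\tilde F_v(x)$. Take the minimizing $x'$, together with a tree and an integer $\sigma$ attaining $R_v(x')$. The penalty is zero, and every $\tilde F_u(\sigma_u)$ is less than $M$. Use (3.2) on $W$, and the inductive assignments below the vertices of $W-v$. Then $d(v,u)=x'-\sigma_u$ on $W$.

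In case (a), all vertices below $v$ are now within distance $x'\le x$ of $v$. If $t=v$, they are within distance $x'=0$. In the remaining case, $t$ is below some $u\in W-v$, and $d(v,t)\ge x'\ge x$. The vertices below $u$ are no further from $v$ than $t$ is, and all others are within distance $x'$. So the assignment is $x$-good.

Finally, $\rho^n\le1+\varepsilon\le2$, and every feasible solution costs less than $M/2$. The two statements at $v=s$ and $x=0$ prove the theorem. □

## 4 Inverse eccentric vertex problem under the weighted $l_\infty$ norm

In this section $G$ is arbitrary. A vector within the bounds has objective value at most $\lambda$ exactly when every $\hat c_e$ lies in the interval $[a_e,b_e]$, where

$$
a_e=\max\{\underline c_e,\ c_e-\lambda/w_e\},\qquad b_e=\min\{\overline c_e,\ c_e+\lambda/w_e\}.
$$

Here $\lambda/0$ means $+\infty$. We first decide whether given intervals contain a feasible vector. The idea is to keep edges short near $s$ and to lengthen them as close to $t$ as possible.

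**Algorithm 4.1.**

*Input:* Nonempty intervals $[a_e,b_e]\subseteq[\underline c_e,\overline c_e]$.

*Step 1:* Compute $\delta_v=d_b(v,t)$ for all $v$. Set $\sigma_s=\delta_s$, and $\sigma_v=-\infty$ for $v\ne s$.

*Step 2:* Scan an unscanned vertex $u$ with the largest label. For each unscanned neighbour $v$ with $\sigma_v<\min\{\delta_v,\sigma_u-a_{uv}\}$, raise $\sigma_v$ to this value and make $u$ the parent of $v$. Repeat until all vertices are scanned.

*Output:* If some label is negative, report infeasibility. Otherwise return $\hat c_{uv}=\max\{a_{uv},|\sigma_u-\sigma_v|\}$.

**Lemma 4.2.** *Algorithm 4.1 finds a feasible vector in the given intervals, or correctly reports that none exists, in $O(m+n\log n)$ time.*

*Proof.* Both steps are versions of Dijkstra's algorithm, and Fibonacci heaps [5] give the time bound. Vertices are scanned in nonincreasing order of label. At the end, $\sigma\le\delta$, and for both orientations of every edge,

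$$
\sigma_v\ge\min\{\delta_v,\sigma_u-a_{uv}\}. \tag{4.1}
$$

Equality holds when $u$ is the parent of $v$.

Suppose that the intervals contain a feasible vector, with $(S',\sigma')$ as in Lemma 3.1. Then $\sigma'\le\delta$, and $\sigma'_v\le\sigma'_u-a_{uv}$ on the arcs of $S'$. Induction along $S'$, using (4.1), gives $\sigma\ge\sigma'\ge0$.

Conversely, suppose that $\sigma\ge0$. Then $\sigma_t=0$, because $\delta_t=0$. For every edge we have $\delta_v\ge\delta_u-b_{uv}\ge\sigma_u-b_{uv}$, so (4.1) yields $|\sigma_u-\sigma_v|\le b_{uv}$. Hence the returned vector lies in the intervals. On a parent arc, $\sigma_u-\sigma_v\ge a_{uv}$, and so $\hat c_{uv}=\sigma_u-\sigma_v$. Lemma 3.1 shows that $\hat c$ is feasible. □

**Theorem 4.3.** *Problem (1.1) under the weighted $l_\infty$ norm can be solved on every network in strongly polynomial time, with $O((m+n\log n)^2)$ operations.*

*Proof.* Call $\lambda$ feasible if its intervals contain a feasible vector. By monotonicity and compactness, the feasible values form either the empty set or a closed half-line $[\lambda^*,\infty)$.

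Use binary search with Algorithm 4.1 on the numbers $0$, $w_e(c_e-\underline c_e)$ and $w_eu_e$. If $0$ is feasible, or the largest number is infeasible, we are done. Otherwise we obtain an infeasible $\lambda_1$ and a feasible $\lambda_2$ between which all $a_e$ and $b_e$ are affine in $\lambda$.

Now run the test of Algorithm 4.1 on these affine functions, as in [10]. It uses only additions, subtractions and comparisons. Whenever two compared functions cross inside $(\lambda_1,\lambda_2)$, test the crossing point numerically and replace $\lambda_1$ or $\lambda_2$ by it. The comparison then has a single outcome on the remaining open interval.

At the end, the test has a single answer throughout $(\lambda_1,\lambda_2)$. Since $\lambda_1$ is infeasible and the feasible set is closed, that answer is negative. Hence $\lambda^*=\lambda_2$.

There are $O(m+n\log n)$ comparisons, each requiring at most one test. Every label is a signed sum of $O(n)$ interval ends, so all numbers have polynomial length. □

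The same test handles the bottleneck-type Hamming distance, which [15] proposed for further study.

**Corollary 4.4.** *Problem (1.1) with $f=\max\{w_e:\hat c_e\ne c_e\}$, where $\max\emptyset=0$, can be solved on every network in $O((m+n\log n)\log n)$ time.*

*Proof.* Use binary search over $\lambda\in\{0\}\cup\{w_e:e\in E\}$. The interval of $e$ is $[\underline c_e,\overline c_e]$ if $w_e\le\lambda$, and $\{c_e\}$ otherwise. □

## 5 Inverse eccentric vertex problem under the sum-type Hamming distance

Tayyebi and Aman proved that this version is NP-hard on paths [15, Theorem 5.1]. Long paths turn out to be the only obstruction.

**Theorem 5.1.** *Let $\mathcal C$ be closed under subgraphs. If $\mathcal C$ omits some path, then problem (1.1) under the weighted sum-type Hamming distance is strongly polynomial on $\mathcal C$. Otherwise it is NP-hard on $\mathcal C$.*

*Proof.* The second statement is the cited theorem. For the first, put $M=1+\sum_ew_e$ and define $Z$ as in Section 3, but with

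$$
\begin{aligned}
h_e^1(\tau)&=\min\{M|\tau-c_e|,\ \ w_e+M(\underline c_e-\tau)^++M(\tau-\overline c_e)^+\},\\
h_e^0(\tau)&=\min\{M(|\tau|-c_e)^+,\ \ w_e+M(|\tau|-\overline c_e)^+\}.
\end{aligned}
$$

Each is a list with two members, one for leaving the edge unchanged and one for modifying it. Since $G$ has no long path, Lemma 3.7 with $K=G$ minimizes $Z$ in strongly polynomial time.

A feasible $\hat c$ gives $Z\le f(c,\hat c)<M$. Conversely, suppose that the minimum is less than $M$. Fix the minimizing tree and the minimizing member on each edge. The rounding argument of Lemma 3.2 shows that the penalty is zero. Then (3.2) is feasible and changes only edges that use the second member. Its cost is therefore at most the minimum of $Z$. □

## 6 Conclusion and further research

We extended the strongly polynomial solvability of the weighted $l_1$ problem from trees to networks of bounded thread depth. Unless P = NP, this is the exact boundary among the classes that are closed under topological minors and omit a fan. Cactus networks lie beyond the boundary but admit a fully polynomial-time approximation scheme. The weighted $l_\infty$ problem is strongly polynomial on all networks. On subgraph-closed classes, long paths are the only source of hardness for the sum-type Hamming problem.

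The $l_1$ classification remains incomplete for classes that contain all fans. In particular, we do not know the complexity when deleting one vertex leaves a forest, whereas Theorem 3.13 gives hardness for two vertices. It would also be useful to reduce the dependence of the exponent in Theorem 3.9 on the thread depth.
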